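# THE PRICE OF COMPACT ENCODINGS: A SHARP ASYMPTOTIC THRESHOLD FOR SPARSE DECISION TREES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Most algorithms for optimal sparse Decision Trees (DTs) need categorical features to be encoded as binary columns, and their search space grows with the number of columns. We ask how many columns can be saved before sparsity is lost. Consider $q$ features with $C\ge3$ categories each, and any encoding chosen without the labels, whose columns may be arbitrary functions of all the features. We prove that for fixed $C$, $\varepsilon>0$ and $s$, and all large $q$, every binary encoding with at most $(C-\varepsilon)q$ columns forces some One-Hot DT with $s$ splits to grow to at least $2^{s+1}-2$ splits. This bound is exact. Columns of bounded arity with multiway splits only lower it to $2^s-1$, which is also exact. For large $C$, we locate up to a constant factor the numbers of columns at which the base rises to $3$, $4$ and so on. Finally, at any fixed rate below $C-\min\{1,7/\ln C\}$ binary columns per feature, some DT with $O(q)$ splits must grow to size $2^{\Omega(q)}$. All the bounds are unconditional.

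## 1 INTRODUCTION

A Decision Tree (DT) is interpretable only while it is small. Exact algorithms therefore maximise accuracy under a size constraint or a size penalty. Most of them accept only binary features (Aglin et al., 2020; Lin et al., 2020), so categorical data are encoded first, and the tree they return is optimal only relative to that encoding.

Chaouki et al. (2024) examined this step when introducing BRANCHES. Their complexity bound grows quickly with the number of columns, and they favour two encodings that are narrower than One-Hot Encoding. One drops a category from each feature. The other keeps each feature as a single column with multiway splits. They also report a side effect: on the monk1 dataset, the optimal DT has 7 splits when the last categories are dropped and 17 when the first ones are.

This observation raises the question of whether a better designed encoding could save columns and keep every small tree small. The designer has much freedom. Columns can be hashes, parities or codewords computed from many features at once, and a tree can read a few shared columns to learn how to interpret the others.

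We show that, with many features, no such design saves even one percent of the columns. Our contributions, for $C\ge3$ categories and encodings chosen without the labels, are as follows:

- We prove a sharp threshold at $C$ columns per feature. At any fixed lower rate, for fixed $s$ and large $q$, some One-Hot DT with $s$ splits needs $2^{s+1}-2$ binary splits, or $2^s-1$ multiway splits of bounded arity. Both numbers are attained.
- In the same regime, for fixed $b$ and large $C$, we show that the best possible size is exactly $b+b^2+\dots+b^s$ on a range of rates running from order $C^{1/b}$ to order $C^{1/(b-1)}$.
- At fixed rates below $C-\min\{1,7/\ln C\}$, we prove a lower bound of $2^{\Omega(q)}$ for every binary encoding.
- We compute the exact worst case of the two encodings used with BRANCHES, and we transfer the main bound to its regularised objective for small penalties.

## 2 RELATED WORK

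That a poor choice of tests forces a tree to copy its subtrees is the replication problem of Pagallo & Haussler (1990). For categorical features, earlier studies compare specific representations. Chaouki et al. (2024, Appendix C) study the empty branches that Binary Encoding creates. Deshpande (2022) counts the partitions of one feature that One-Hot trees can form. Drissi et al. (2026) bound the extra depth caused by binary splits. We know of no earlier sharp threshold for DT size that holds against all encodings.

Trade-offs between space and query cost have been studied for data structures. Constant-weight and threshold encodings are standard in bitmap indexes (Wong et al., 1985; Chan & Ioannidis, 1999), and our upper bounds use them. Buhrman et al. (2002) prove bit-probe lower bounds against arbitrary encodings by describing the data through the probes that certify it. The second half of Lemma 9 is an entropy version of their argument.

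Such bounds concern one query at a time, which is not enough here. For example, XOR every One-Hot column with one shared bit that depends on many features, and add that bit as a column. No equality test is then a single column, yet every One-Hot DT with $s$ splits can be simulated with $2s+1$ splits.

Product theorems for tree size are known when the subproblems have separate inputs (Savický, 2002; Agarwal et al., 2026), and Lemma 8 belongs to this family. An arbitrary encoding provides no such separation. Our main step, Lemma 10, creates one. It combines the random sampling that Katz & Trevisan (2000) used against locally decodable codes with the idea of conditioning on some variables to decorrelate the rest (Montanari, 2008; Raghavendra & Tan, 2012).

## 3 PROBLEM FORMULATION

The feature space is $\mathcal X=\{1,\dots,C\}^q$, with $C\ge3$ throughout.

### 3.1 ENCODINGS AND DECISION TREES

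A *$D$-ary encoding* is a list $F=(F_1,\dots,F_m)$ of arbitrary functions $F_k:\mathcal X\to\{0,\dots,D-1\}$, called *columns*. It is *binary* if $D=2$. Its *rate* is $m/q$.

An *$F$-DT* is a tree in which each internal node splits on a column and has one child per value, and each leaf carries a class. We write $\mathcal S(T)$ for the number of splits of $T$. Testing a column twice on a path never helps, so it is immaterial whether this is allowed.

A *literal* is a pair $a=(i,c)$ in $\Lambda=\{1,\dots,q\}\times\{1,\dots,C\}$, and $V_a=\{x:x_i=c\}$. The *One-Hot Encoding* consists of the $Cq$ indicators of the sets $V_a$.

### 3.2 THE COST OF AN ENCODING

Let $\mathrm{Cost}_F(s)$ be the least $N$ such that every classifier computed by a One-Hot DT with at most $s$ splits is computed on $\mathcal X$ by an $F$-DT with at most $N$ splits. It may be infinite. The encoding is fixed before the classifier, since otherwise the label could be used as a column.

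Our lower bounds use only very simple classifiers. A *rule* of length $s$ is a tuple $\rho=(a_1,\dots,a_s)\in\Lambda^s$. With $a_j=(i_j,c_j)$, it defines

$$f_\rho(x)=\bigwedge_{j=1}^s\mathbb 1\{x_{i_j}\ne c_j\},$$

which has a One-Hot DT with at most $s$ splits. For $b\ge1$ we put

$$g_b(s)=b+b^2+\dots+b^s,\qquad g_b(0)=0.$$

In particular, $g_1(s)=s$ and $g_2(s)=2^{s+1}-2$.

## 4 THE ENCODINGS

We start with upper bounds. All proofs are in Appendix B.

**Proposition 1.** *If $F$ is binary and every $V_a$ is defined by fixing the values of at most $b$ columns, then $\mathrm{Cost}_F(s)\le g_b(s)$. If every $V_a$ is defined by fixing one column that takes at most $b+1$ values, then $\mathrm{Cost}_F(s)\le g_b(s)/b$.*

This applies to three encodings that treat each feature separately.

- **Threshold.** The columns $\mathbb 1\{x_i\ge c\}$, for $2\le c\le C$, have rate $C-1$ and cost at most $g_2(s)$.
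- **$b$-Hot.** Let $m_b$ be the least integer with $\binom{m_b}{b}\ge C$, so that $m_b\le\lceil bC^{1/b}\rceil$. Giving the categories distinct binary words of length $m_b$ and weight $b$ yields rate $m_b$ and cost at most $g_b(s)$.
- **Comparison.** The ternary columns $1+\mathrm{sign}(x_i-c)$, for $2\le c\le C-1$, have rate $C-2$ and cost at most $2^s-1$.

The encodings used with BRANCHES have a larger base as soon as $C\ge4$.

**Proposition 2.** *Let $q\ge s$. One-Hot Encoding with one category dropped per feature has cost exactly $g_{C-1}(s)$. Ordinal Encoding, whose columns are the features themselves, has cost exactly $g_{C-1}(s)/(C-1)$.*

In the opposite direction the loss is only polynomial for fixed $C$, which makes One-Hot DTs a natural reference.

**Proposition 3.** *Consider a tree with $N$ leaves in which each split partitions the categories of one feature arbitrarily. It has an equivalent One-Hot DT with at most $N^{\log_2C}$ leaves.*

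## 5 THEORETICAL ANALYSIS

We now turn to arbitrary encodings. Define the rates

$$r_1=C,\qquad r_b=\frac{b\,C^{1/b}}{2e}\quad\text{for integers }2\le b<\ln C.$$

**Theorem 4** (Lower bound for all encodings). *Fix $C\ge3$, $s\ge1$, $R>0$ and one of the following settings:*

1. *$D=2$, $r_b$ is defined, $R<r_b$, and $G=g_{b+1}(s)$;*
2. *$D\ge3$, $b=1$, $R<C$, and $G=2^s-1$.*

*There exist $\gamma>0$ and $q_0$, depending only on these parameters, with the following property. Let $q\ge q_0$ and let $F$ be any $D$-ary encoding of rate at most $R$. Then, for at least a fraction $\gamma$ of the rules $\rho\in\Lambda^s$, every $F$-DT with fewer than $G$ splits disagrees with $f_\rho$ on at least a fraction $\gamma$ of $\mathcal X$. In particular, $\mathrm{Cost}_F(s)\ge G$.*

**Corollary 5** (Optimal cost). *Fix $C\ge3$, $s\ge1$, $D$ and $R$. For all large $q$, the minimum of $\mathrm{Cost}_F(s)$ over $D$-ary encodings of rate at most $R$ equals*

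$$\begin{cases}2^{s+1}-2&\text{if }D=2\text{ and }\min\{C-1,m_2\}\le R<C,\\ g_b(s)&\text{if }D=2,\ 3\le b<1+\ln C\text{ and }m_b\le R<r_{b-1},\\ 2^s-1&\text{if }D\ge3\text{ and }C-2\le R<C.\end{cases}$$

For fixed $b$, the range in the second case is non-empty once $C$ is large. The first case shows that saving one percent of the One-Hot columns costs exactly as much as keeping only $m_2\approx\sqrt{2C}$ per feature. Table 1 gives numerical values.

Table 1: Worst-case number of splits for $C=10$. The last two rows assume large $q$.

| Encoding | Rate | $s=5$ | $s=10$ |
|---|---|---|---|
| One-Hot | 10 | 5 | 10 |
| One category dropped | 9 | 66,429 | 3,922,632,450 |
| Ordinal | 1 | 7,381 | 435,848,050 |
| Best binary | at most $R$, for fixed $R\in[5,10)$ | 62 | 2,046 |
| Best of fixed arity $D\ge3$ | at most $R$, for fixed $R\in[8,10)$ | 31 | 1,023 |

The proof of Theorem 4 has three steps. First, we condition on a small fraction of the features and columns. For most rules, the columns read by the tree then fall into nearly independent groups, one per literal and one for the remainder (Lemma 10). Second, the conditioning reveals little information, so a constant fraction of the literals still cannot be certified with $b$ columns (Lemma 9). Third, a rule made of $s$ such literals in independent groups needs $G$ splits (Lemma 8).

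Theorem 4 concerns rules that are short compared with $q$. A separate argument handles long rules, at a rate less than or equal to one column below the threshold.

**Theorem 6** (Long rules). *Fix $C\ge3$ and $R<C-\min\{1,7/\ln C\}$. There is $\delta>0$ such that, for every $q$ and every binary encoding $F$ of rate at most $R$, some rule of length at most $(C-1)q$ is computed by no $F$-DT with at most $e^{\delta q}$ leaves.*

## 6 CONSEQUENCES FOR BRANCHES

BRANCHES maximises $\mathcal H_\lambda(T)=\mathcal H(T)-\lambda\mathcal S(T)$, where $\mathcal H(T)$ is the training accuracy. Since Theorem 4 tolerates errors, it applies to this objective on samples of size logarithmic in $q$.

**Corollary 7.** *In the situation of Theorem 4, let $\rho$ be one of the rules it provides, and let $0<\delta<1$. Draw*

$$n\ge\frac8\gamma\Big(DG\ln(m+2)+\ln\frac1\delta\Big)$$

*independent uniform examples labelled by $f_\rho$. With probability at least $1-\delta$, for all $0<\lambda\le\gamma/(2G)$, every $F$-DT satisfies $\mathcal H_\lambda(T)\le1-\lambda G$, while some One-Hot DT satisfies $\mathcal H_\lambda(T)\ge1-\lambda s$.*

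This limits what re-encoding can do for the guarantee of Chaouki et al. (2024, Theorem 6). On $m$ binary columns, they bound the number of branch evaluations by

$$\sum_{t=0}^{\kappa}(m-t)2^{t+1}\binom mt,\qquad \kappa=\min\Big\{\Big\lfloor\frac{1-\mathcal H_\lambda(T^*)}{\lambda}\Big\rfloor-1,\ m\Big\},$$

where $T^*$ is an optimal DT. On the datasets of Corollary 7, One-Hot Encoding gives $\kappa\le s-1$. A binary encoding of rate at most $R<C$ gives $\kappa\ge\min\{2^{s+1}-3,m\}$ on its own hard datasets. In the worst case, saving a constant factor in $m$ therefore raises the degree of this guarantee from at most $s$ to at least $2^{s+1}-2$.

## 7 CONCLUSION, LIMITATIONS AND FUTURE WORK

For $C\ge3$, One-Hot Encoding has asymptotically the fewest columns among label-independent encodings of bounded arity that avoid exponential growth of small DTs.

Our results concern worst-case tree size. They do not bound the running time of BRANCHES from below, and they do not conflict with the speed-ups reported for Ordinal Encoding on particular datasets. Our proof of Theorem 4 gives a very large $q_0$ and a very small $\gamma$. Two questions remain open: whether Theorem 6 holds for every $R<C$, and where exactly the base changes between $r_b$ and $m_b$ for $b\ge2$.

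## A TABLE OF NOTATION

| Symbol | Meaning |
|---|---|
| $q$, $C$ | Number of features, categories per feature |
| $m$, $D$, $R$ | Number of columns, their arity, upper bound on $m/q$ |
| $a\in\Lambda$, $V_a$ | A literal $(i,c)$, the set $\{x:x_i=c\}$ |
| $\rho$, $f_\rho$ | A rule, its classifier |
| $g_b(s)$ | $b+b^2+\dots+b^s$ |
| $\mathrm{Ent}$, $I$, $h$ | Entropy, mutual information, binary entropy function, all in nats |
| $\mathrm{KL}$, $\mathrm{TV}$ | Kullback–Leibler divergence, total variation distance |

## B PROOFS

A *$b$-term* is a conjunction of at most $b$ conditions of the form $F_k\ne v$, with $v\in\{0,\dots,D-1\}$. The empty conjunction is allowed, and we identify a term with the set where it holds. For binary columns, a $b$-term simply fixes at most $b$ columns.

We use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. We also use the following consequence of subadditivity and concavity:

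($*$) A random subset of an $N$-element set with expected size at most $pN$, where $p\le1/2$, has entropy at most $Nh(p)$.

**Proof of Proposition 1.** We use induction on $s$. Suppose the root tests $V_a$, its "yes" subtree has $s_1$ splits and its "no" subtree has $s_0$, where $s_0+s_1\le s-1$. Test the at most $b$ columns defining $V_a$ in turn. Attach the simulated "no" subtree at each failure and the simulated "yes" subtree at the end. Since $g_b$ is superadditive, the number of splits is at most

$$b+b\,g_b(s_0)+g_b(s_1)\le b+b\,g_b(s-1)=g_b(s).$$

In the second case we need one split, at most $b$ copies of the "no" subtree and one copy of the "yes" subtree. The same inequality divided by $b$ completes the induction. $\square$

**Lemma 8** (Independent groups). *Let $\Sigma=\Sigma_0\times\dots\times\Sigma_s$ be a product of non-empty finite sets, and let each column be a function of one coordinate. For $1\le j\le s$, let $B_j\subseteq\Sigma_j$ and $y_j^*\in\Sigma_j\setminus B_j$. Suppose that every $b$-term in the columns of coordinate $j$ that contains $y_j^*$ meets $B_j$, where $b\ge1$.*

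*Then any DT computing $\bigwedge_{j=1}^s\mathbb 1\{y_j\in B_j\}$ on $\Sigma$ has at least $2^s-1$ splits. If the columns are binary, it has at least $g_{b+1}(s)$ splits.*

*Proof.* Put $B_0=\Sigma_0$. A *state* consists of subsets $\Sigma_j'\subseteq\Sigma_j$, each meeting $B_j$, a set $J\subseteq\{1,\dots,s\}$, and positive integers $d=(d_j)_{j\in J}$. For each $j\in J$ we require that $y_j^*\in\Sigma_j'$, and that every $(d_j-1)$-term of coordinate $j$ containing $y_j^*$ meets $B_j\cap\Sigma_j'$. By hypothesis, the full sets with $J=\{1,\dots,s\}$ and all $d_j=b+1$ form a state.

*Binary columns.* For a list of positive integers sorted as $n_1\le\dots\le n_u$, put

$$\Psi(n_1,\dots,n_u)=n_1+n_1n_2+\dots+n_1n_2\cdots n_u,$$

and let $\Psi$ be zero on the empty list. We show by induction on the tree that, for every state, a tree that is correct on $\prod_j\Sigma_j'$ has at least $\Psi(d)$ splits. This suffices, because the initial state has $\Psi(d)=g_{b+1}(s)$.

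We may assume $J\neq\emptyset$. The target is then not constant, so the root splits on a column of some coordinate $j$.

If $j\notin J$, pass to a child whose part of $\Sigma_j'$ meets $B_j$. It carries a state with the same $d$.

If $j\in J$, let $\Sigma^*$ be the part of $\Sigma_j'$ containing $y_j^*$, and let $\Sigma^\circ$ be the other part. If $\Sigma^\circ$ misses $B_j$, then $\Sigma^*$ carries a state with the same $d$, and we are done. Otherwise $\Sigma^\circ$ carries a state whose list $d^\circ$ is $d$ with $d_j$ removed. If $d_j\ge2$, then $\Sigma^*$ also carries a state, whose list $d^*$ is $d$ with $d_j$ lowered by one. Indeed, adding the root condition to a $(d_j-2)$-term gives a $(d_j-1)$-term.

Sort $d$ with $d_j$ first among equal entries. Let $\Psi_-$ and $\Psi_+$ be the values of $\Psi$ on the entries before and after $d_j$, and let $\Pi$ be the product of the entries before it. Then

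$$\Psi(d)=\Psi_-+\Pi d_j(1+\Psi_+),\qquad\Psi(d^\circ)=\Psi_-+\Pi\Psi_+.$$

If $d_j=1$, no entry precedes it, so $\Psi(d)=1+\Psi(d^\circ)$. If $d_j\ge2$, the same order sorts $d^*$, and

$$1+\Psi(d^\circ)+\Psi(d^*)-\Psi(d)=1+\Psi_--\Pi\ge0.$$

This completes the induction.

*General columns.* Take all $d_j=2$. We prove the bound $2^{|J|}-1$ in the same way. A root split on a coordinate $j\notin J$ is handled as before, so let the root split on a column $F_k$ of a coordinate $j\in J$.

Suppose $B_j\cap\Sigma_j'$ lies in a single child $\{F_k=v\}$. Then so does $y_j^*$, since otherwise the term $F_k\ne v$ would violate the definition of a state. That child carries a state with the same $J$. Otherwise, two children carry states with index set $J\setminus\{j\}$, and $1+2(2^{|J|-1}-1)=2^{|J|}-1$. $\square$

**Proof of Proposition 2.** Both upper bounds follow from Proposition 1 with $b=C-1$.

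For the first lower bound, take the rule that forbids the dropped categories of $s$ distinct features. A $(C-2)$-term containing a dropped category sets at most $C-2$ indicators of that feature to zero, so it also contains a retained category. Lemma 8 with $b=C-2$ gives $g_{C-1}(s)$.

Each Ordinal split can be replaced by a chain of $C-1$ splits on the retained indicators, without copying any subtree. The second lower bound follows. $\square$

**Proof of Proposition 3.** We copy only the smaller subtrees, in the spirit of the rank argument of Ehrenfeucht & Haussler (1989). Let $p=\log_2C$, and let the subtrees of the root have $N_1\ge N_2\ge\cdots$ leaves. Test one by one the categories that do not lead to the largest subtree. By induction, the result has at most $N_1^p+(C-1)N_2^p$ leaves. The function $(N_1+N_2)^p-N_1^p$ increases with $N_1$ and equals $(C-1)N_2^p$ at $N_1=N_2$. So the number of leaves is at most $(N_1+N_2)^p\le N^p$. $\square$

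Given a distribution $\nu$ on $\mathcal X$, we call a literal $a$ *$(\nu,\xi,M)$-certified* if there is a family $\mathcal K_a$ of at most $M$ $b$-terms with

$$\nu\Big(V_a\,\triangle\bigcup_{K\in\mathcal K_a}K\Big)\le\xi.$$

**Lemma 9** (Many literals are not certified). *In either setting of Theorem 4, for every $M\ge1$ there are $\sigma,\xi,\zeta\in(0,1)$, independent of $q$, with the following property. If $F$ has rate at most $R$ and $\mathrm{Ent}(\nu)\ge q\ln C-\zeta q$, then at least $\sigma Cq$ literals are not $(\nu,\xi,M)$-certified.*

*Proof.* In each case we choose the constants, suppose that fewer than $\sigma Cq$ literals are uncertified, and derive a contradiction.

*Case $b=1$.* Since $R<C$, we can choose $0<\sigma<1/(4C)$ with

$$(1-2\sigma)(1-3C\sigma)>R/C+R\sigma.\tag{1}$$

Put $\alpha=\sigma/M$ and choose an integer $t\ge1$ with $C^{-t}\le\alpha/2$. Choose $0<\xi\le\sigma/t^2$ with $(t+1)\xi<\alpha/2$, and put $\zeta=2\xi^2\sigma/t$.

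Call a set of at most $t$ features *biased* if its marginal under $\nu$ is at total variation distance more than $\xi$ from uniform. By Pinsker's inequality, the entropy of such a marginal is more than $2\xi^2$ below its maximum. By subadditivity, a maximal family of disjoint biased sets has at most $\zeta q/(2\xi^2)$ members, so it covers at most $\sigma q$ features.

Let $\Lambda'$ be the set of certified literals on the other features. Then $|\Lambda'|\ge(1-2\sigma)Cq$, and $|\nu(V_a)-1/C|\le\xi$ for $a\in\Lambda'$. For $u\le t$ distinct literals in $\Lambda'$ we have

$$\nu(V_{a_1}\cap\dots\cap V_{a_u})\le C^{-u}+\xi,\tag{2}$$

the intersection being empty if two of them share a feature.

For $a\in\Lambda'$, delete from $\mathcal K_a$ the terms of mass less than $\alpha$. The remaining terms satisfy

$$\sum_{K\in\mathcal K_a}\nu(K)\ge\frac1C-2\xi-M\alpha\ge\frac1C-3\sigma.\tag{3}$$

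Each of them has $\nu(K\setminus V_a)\le\xi$, so $\nu(K)\le1/C+2\xi<1/2$. This is where we use $C\ge3$. Thus $K=\{F_k\ne v\}$ for some column $k$, and $v$ is the unique value of that column with mass above $1/2$. Hence at most $m$ distinct terms remain over all $a\in\Lambda'$.

If a remaining term $K$ belongs to the families of $u\le t$ distinct literals, then (2) gives $\nu(K)\le C^{-u}+(u+1)\xi$. For $u=t$ this is less than $\alpha$, which is impossible. So the number $u_K$ of families containing $K$ is less than $t$, and

$$u_K\,\nu(K)\le u_KC^{-u_K}+t^2\xi\le\frac1C+\sigma.$$

Summing (3) over $\Lambda'$ now gives

$$(1-2\sigma)Cq\Big(\frac1C-3\sigma\Big)\le\sum_Ku_K\,\nu(K)\le Rq\Big(\frac1C+\sigma\Big),$$

which contradicts (1).

*Case $b\ge2$ and $D=2$.* Since $b<\ln C$, we have $r_b>b/2$, so we may increase $R$ and assume $R\ge b/2$. Since $R<r_b$, we can choose $\sigma=\xi=\zeta\le1/4$ so small that

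$$b\ln(2eR/b)+C\,h(2\sigma)<\ln C-\sigma.\tag{4}$$

Put $\mathcal K_a=\emptyset$ for uncertified $a$. Let $E(x)$ be the set of literals $a$ with $x\in V_a\,\triangle\bigcup\mathcal K_a$. Its expected size under $\nu$ is at most $2\sigma Cq$.

For each $a\notin E(x)$ with $x\in V_a$, pick a term of $\mathcal K_a$ containing $x$. Let $Y(x)$ be the set of conditions occurring in the picked terms. It consists of at most $bq$ of the $2m$ possible conditions. With $y=b/(2R)\le1$, the number of such sets is at most

$$y^{-bq}(1+y)^{2m}\le(2eR/b)^{bq}.$$

From $Y(x)$, list the literals $a$ for which some term of $\mathcal K_a$ has all its conditions in $Y(x)$. A literal $a\notin E(x)$ is listed exactly when $x\in V_a$. So the set $\Delta(x)$ of literals on which the list is wrong is contained in $E(x)$, and the pair $(Y(x),\Delta(x))$ determines $x$. By ($*$),

$$\mathrm{Ent}(\nu)\le bq\ln(2eR/b)+Cq\,h(2\sigma),$$

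which contradicts (4). $\square$

In the next lemma, $U_A$ denotes $(U_v)_{v\in A}$. Entropy and mutual information refer to the randomness of $U$, with $\rho$ held fixed.

**Lemma 10** (Decoupling). *For all integers $s,L\ge1$ and $Q\ge2$, and all $\eta\in(0,1)$, there is $w$ with the following property. Let $(U_v)_{v\in\mathcal V}$ be a finite non-empty family of random variables, each taking at most $Q$ values. Let $\rho=(a_1,\dots,a_s)$ be uniform on $\Lambda^s$, and assign to each $\rho$ a set $A(\rho)\subseteq\mathcal V$ of size at most $L$.*

*Then there are a set $P\subseteq\mathcal V$ with $|P|\le\eta|\mathcal V|$, and sets $W_j(a)\subseteq\mathcal V$ of size at most $w$, such that:*

1. *$W_j(a)$ contains every $v$ that lies in $A(\rho)$ for all $\rho$ with $a_j=a$;*
2. $\displaystyle\sum_{j=1}^s\mathbb E_\rho\,I\big(U_{W_j(a_j)};\,U_{A(\rho)\setminus W_j(a_j)}\,\big|\,U_P\big)\le\eta.$

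*Proof.* Put $\tau=\eta/(s(1+3L\ln Q))$ and

$$\pi_j(v\mid a)=\mathbb P[v\in A(\rho)\mid a_j=a],$$

so that $\sum_v\pi_j(v\mid a)\le L$.

*Separating frequent and rare variables.* For $\beta\in(0,1]$ define

$$\phi=\frac{sL\ln Q}{\beta\eta},\qquad p=\frac{\tau^2}{2\phi},\qquad\beta'=\frac{\tau p^L}{L}.$$

Then $\beta'<p<\beta$. Starting from $1$ and iterating $\beta\mapsto\beta'$, we obtain $\lceil sL/\tau\rceil$ disjoint intervals $[\beta',\beta)$. For one of them, the sets

$$N_j(\rho)=\{v\in A(\rho):\beta'\le\pi_j(v\mid a_j)<\beta\}$$

satisfy $\sum_j\mathbb E|N_j(\rho)|\le\tau$. Fix that interval and put

$$W_j(a)=\{v:\pi_j(v\mid a)\ge\beta\},\qquad E_j(\rho)=\{v\in A(\rho):\pi_j(v\mid a_j)<\beta'\}.$$

Property 1 holds. Also $|W_j(a)|\le L/\beta$, which is bounded in terms of $s,L,Q,\eta$.

*Choosing $P$.* Define

$$\Phi(P)=\sum_j\mathbb E_a\,\mathrm{Ent}\big(U_{W_j(a)}\mid U_P\big),$$

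so that $0\le\Phi(P)\le\phi\eta$. Let $P$ minimise $\Phi(P)+\phi|P|/|\mathcal V|$. Comparison with the empty set gives $|P|\le\eta|\mathcal V|$. Let $P'$ contain each element of $\mathcal V$ independently with probability $p$. Minimality also gives

$$\mathbb E_{P'}\big[\Phi(P)-\Phi(P\cup P')\big]\le\phi p=\tau^2/2.\tag{5}$$

*Rare variables reveal little.* Put $I_j(\rho)=I(U_{W_j(a_j)};U_{E_j(\rho)}\mid U_P)$. Call a pair $(j,a)$ *bad* if $\mathbb P[I_j(\rho)>\tau\mid a_j=a]\ge\tau$.

For a bad pair, consider the sets $E_j(\rho)$ with $a_j=a$ and $I_j(\rho)>\tau$. They are non-empty. Take a maximal disjoint family of them, with $k$ members. Every set under consideration meets the union of this family. The union has at most $kL$ elements $v$, each with $\pi_j(v\mid a)<\beta'$. Hence $\tau\le kL\beta'$, that is, $k\ge p^{-L}$.

It follows that $P'$ contains a member of the family with probability at least $1-(1-p^L)^k\ge1/2$. When it does,

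$$\mathrm{Ent}\big(U_{W_j(a)}\mid U_{P\cup P'}\big)\le\mathrm{Ent}\big(U_{W_j(a)}\mid U_P\big)-\tau.$$

Conditioning never increases entropy, so the left side of (5) is at least $\frac\tau2\sum_j\mathbb P_a[(j,a)\text{ is bad}]$. Each of these probabilities is therefore at most $\tau$, and so $\mathbb P[I_j(\rho)>\tau]\le2\tau$. Since $I_j(\rho)\le L\ln Q$, we obtain $\mathbb E I_j(\rho)\le\tau+2\tau L\ln Q$.

Finally, $A(\rho)\setminus W_j(a_j)=E_j(\rho)\cup N_j(\rho)$. By the chain rule, the sum in property 2 is at most

$$\sum_j\mathbb E\big[I_j(\rho)+|N_j(\rho)|\ln Q\big]\le s\tau(1+3L\ln Q)=\eta.\qquad\square$$

**Proof of Theorem 4.** Put $Q=\max\{C,D\}$, $L=G+s$ and $M=2^{DL}$. There are at most $M$ terms on any $L$ columns. Take $\sigma,\xi,\zeta$ from Lemma 9 and put

$$\theta=\xi Q^{-L},\qquad\omega=\theta^{s+1},\qquad\eta=\min\Big\{\frac{\zeta}{2(R+1)\ln Q},\ \frac{\sigma^s\omega^2}{16}\Big\}.$$

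Take $w$ from Lemma 10, and set $q_0=\lceil8s^2w/\sigma^s\rceil$ and $\gamma=\sigma^s\omega/16$.

Let $X$ be uniform on $\mathcal X$. Let the variables $U_v$ be the $q$ features and the $m$ columns evaluated at $X$, so that $|\mathcal V|\le(R+1)q$. For each $\rho$, let $T_\rho$ minimise the error $\mathbb P[T(X)\ne f_\rho(X)]$ among $F$-DTs with fewer than $G$ splits. Let $A(\rho)$ consist of the columns tested by $T_\rho$ and the features $i_1,\dots,i_s$ of $\rho$.

Apply Lemma 10. Put $Z=U_P$, and let $\nu_z$ be the law of $X$ given $Z=z$. Partition $A(\rho)$ into the groups

$$A_j=\big(A(\rho)\cap W_j(a_j)\big)\setminus(A_1\cup\dots\cup A_{j-1}),\qquad1\le j\le s,$$

and the remainder $A_0$. Given $\rho$ and $Z=z$, let $\mu$ be the law of $U_{A(\rho)}$, and let $\mu_j$ be its marginal on $A_j$. We draw $\rho$ uniformly and independently of $Z$, and consider three events.

*(i) None of $a_1,\dots,a_s$ is $(\nu_Z,\xi,M)$-certified.* The non-negative quantity $q\ln C-\mathrm{Ent}(\nu_Z)$ has mean $\mathrm{Ent}(Z)\le|P|\ln Q\le\zeta q/2$. By Markov's inequality, Lemma 9 applies to $\nu_Z$ with probability at least $1/2$. The literals are independent and uniform, so (i) has probability at least $\sigma^s/2$.

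*(ii) For each $j\ge1$, feature $i_j$ belongs to $A_j$.* By property 1 of Lemma 10, it belongs to $W_j(a_j)$. For $j'\ne j$, it belongs to $W_{j'}(a_{j'})$ with probability at most $w/q$. So (ii) fails with probability at most $s^2w/q\le\sigma^s/8$.

*(iii) $\mathrm{TV}(\mu,\mu_0\otimes\dots\otimes\mu_s)\le\omega/2$.* For fixed $\rho$, the chain rule gives

$$\mathbb E_Z\,\mathrm{KL}(\mu\,\|\,\mu_0\otimes\dots\otimes\mu_s)=\sum_{j=1}^sI\big(U_{A_j};\,U_{A_{j+1}\cup\dots\cup A_s\cup A_0}\mid Z\big).$$

Here $A_j\subseteq W_j(a_j)$, while $A_{j+1},\dots,A_s,A_0$ are disjoint from $W_j(a_j)$. By property 2 of Lemma 10, the mean of this expression over $\rho$ is at most $\eta$. By Pinsker's and Markov's inequalities, (iii) fails with probability at most $2\eta/\omega^2\le\sigma^s/8$.

All three events therefore hold with probability at least $\sigma^s/4$. Fix a pair $(\rho,z)$ for which they do.

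Let $\Sigma_j$ be the set of values of $U_{A_j}$ with $\mu_j$-mass at least $\theta$. Then $\mu_j(\Sigma_j)\ge1-Q^L\theta=1-\xi>0$. For $j\ge1$, let $B_j\subseteq\Sigma_j$ consist of the values in which feature $i_j$ differs from $c_j$. This is well defined by (ii).

Consider the union of all $b$-terms in the columns of $A_j$ that miss $B_j$. If it covered $\Sigma_j\setminus B_j$, it would agree with $V_{a_j}$ whenever $U_{A_j}\in\Sigma_j$. Then $a_j$ would be certified, contrary to (i). So there is $y_j^*\in\Sigma_j\setminus B_j$ such that every $b$-term in these columns that contains $y_j^*$ meets $B_j$.

Both $T_\rho$ and $f_\rho$ can be evaluated on any assignment of values to $A(\rho)$: the first reads the columns and the second reads the features. Since $\mathcal S(T_\rho)<G$, Lemma 8 shows that they disagree at some point of $\Sigma_0\times\dots\times\Sigma_s$. This point has mass at least $\omega$ under the product law, so by (iii) it has mass at least $\omega/2$ under $\mu$. Hence $T_\rho$ has error at least $\omega/2$ given $Z=z$.

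Averaging over $\rho$ and $Z$ yields

$$\mathbb E_\rho\,\mathbb P[T_\rho(X)\ne f_\rho(X)]\ge\frac{\sigma^s\omega}{8}=2\gamma.$$

Errors are at most $1$, so at least a fraction $\gamma$ of the rules have error at least $\gamma$. $\square$

**Proof of Corollary 5.** The lower bounds follow from Theorem 4, using respectively setting 1 with parameter $1$, setting 1 with parameter $b-1$, and setting 2. The upper bounds come respectively from the Threshold or 2-Hot encoding, the $b$-Hot encoding, and the Comparison encoding. $\square$

**Proof of Theorem 6.** A *box* is a product $B=B_1\times\dots\times B_q$ of non-empty sets of categories. Its indicator is a rule of length at most $(C-1)q$. Suppose that every box is computed by an $F$-DT with at most $e^{\delta q}$ leaves, where $\delta\le1/2$, and fix one such tree per box. Since single points are boxes, $F$ is injective.

Draw $(X,B)$ uniformly among the pairs with $X\in B$. Then $X$ is uniform on $\mathcal X$, and it is uniform on $B$ given $B$. Each point lies in $2^{(C-1)q}$ boxes and there are at most $2^{Cq}$ boxes, so

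$$\mathrm{Ent}(B\mid X)=(C-1)q\ln2,\qquad\mathbb E\ln|B|=\mathrm{Ent}(X\mid B)\ge q\ln(C/2).$$

Let $l\subseteq B$ be the leaf containing $X$ in the tree of $B$, and let $J$ be the set of columns on its path. The pair $(X,J)$ determines the set $l$. The quantity $\mathbb E\ln(|B|/|l|)$ is the entropy of the leaf given $B$, so it is at most $\delta q$. In particular,

$$\mathbb E\ln|l|\ge q\ln(C/2)-\delta q.\tag{6}$$

The box $B$ is obtained from the smallest box containing $l$ by adding categories. Each addition multiplies the size by at least $C/(C-1)\ge e^{1/C}$. So the expected number of additions is at most $C\delta q$, and ($*$) gives

$$\mathrm{Ent}(B\mid X,J)\le Cq\,h(\delta).\tag{7}$$

As $J$ takes at most $2^m$ values, we obtain a first bound:

$$R\ge C-1-\frac{C\,h(\delta)}{\ln2}.\tag{8}$$

For a second bound, draw $X'$ uniformly from $l$. Given $B$ and $l$, the points $X$ and $X'$ are independent and uniform on $l$. Define $u$ so that the expected number of columns on which they differ is $2uq$. By (6),

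$$I(B;X'\mid X)\le q\ln C-\mathbb E\ln|l|\le q\ln2+\delta q.$$

The set $J$ contains no column on which $X$ and $X'$ differ. Together with (7), this gives

$$(C-2)q\ln2-\delta q\le\mathrm{Ent}(B\mid X,X')\le(m-2uq)\ln2+Cq\,h(\delta).\tag{9}$$

It remains to bound $u$ from below. For $p\in(0,1)$ and $v=p(1-p)$, the inequality $\ln(1/t)\le(1-t)/t$ gives

$$h(p)-v\ln\frac1v=p^2\ln\frac1p+(1-p)^2\ln\frac1{1-p}\le2v.$$

Therefore

$$h(p)\le v\ln C+v\ln\frac{e^2}{Cv}\le v\ln C+\frac eC,$$

and the final bound also holds for $p\in\{0,1\}$.

Let $p_k$ be the mean of $F_k$ on $l$, so that $\mathbb E\sum_kp_k(1-p_k)=uq$. Injectivity and subadditivity give $\ln|l|\le\sum_kh(p_k)$. Since $m\le Cq$, we obtain $\mathbb E\ln|l|\le uq\ln C+eq$. By (6),

$$u\ge1-\frac{e+\ln2+\delta}{\ln C}.$$

Substituting into (9) yields

$$R\ge C-\frac{2(e+\ln2+\delta)}{\ln C}-\frac{\delta+C\,h(\delta)}{\ln2}.\tag{10}$$

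We have $2(e+\ln2)<7$ and $R<C-\min\{1,7/\ln C\}$. So one of (8) and (10) fails when $\delta$ is small enough in terms of $C$ and $R$. $\square$

**Proof of Corollary 7.** A two-class $F$-DT with fewer than $G$ splits has at most $DG$ nodes. Listing them in preorder shows that there are at most $(m+2)^{DG}$ such trees. Each has error at least $\gamma$, so by the multiplicative Chernoff bound its training error is below $\gamma/2$ with probability at most $e^{-\gamma n/8}$.

By a union bound, with probability at least $1-\delta$ all these trees satisfy $\mathcal H_\lambda(T)\le1-\gamma/2\le1-\lambda G$. Every other $F$-DT pays a penalty of at least $\lambda G$. The One-Hot DT of $\rho$ makes no error and has at most $s$ splits. $\square$
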